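# The Least Adversarial Weight for Posterior Sampling with a Regularized Conditional GAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized conditional GAN (rcGAN) of Bendel, Ahmad, and Schniter combines a Wasserstein loss, an $\ell_1$ loss on the average of $P\ge2$ generated samples, and a diversity reward. Its theory treats the last two terms alone and assumes Gaussian distributions. We ask when the complete objective is minimized by the true posterior, whatever that posterior may be. For $N$-pixel images, we prove that a reward with this property exists if and only if the adversarial weight is at least $\sqrt N\,(P-1)/(P+1)$. The same threshold holds for the Huber loss and every other even convex pixel loss of asymptotic slope one. For $\ell_1$, it is attained by rcGAN's own reward and Gaussian weight, provided that the reward is computed from $P+1$ samples. No $P$-sample reward attains it. We also characterize all continuous losses on the sample average that need no adversarial term.

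## 1 Introduction

We consider the problem of sampling an image $x\in\mathbb R^N$ from its posterior distribution given measurements $y$. A conditional generative adversarial network (cGAN) does this with one network evaluation per sample. With an ideal Wasserstein critic, its training loss is minimized by the true posterior [2].

In practice, a supervised loss is added to help training. Since comparing each generated sample with $x$ suppresses diversity, several methods compare $x$ with an *average* of $P$ samples [3, 4]. Bendel, Ahmad, and Schniter [1] showed that a squared loss on this average still favors collapse. Their rcGAN uses an $\ell_1$ loss and a standard-deviation (SD) reward. They proved that this regularizer recovers the posterior mean and covariance when true and generated pixels are both independent Gaussian. Later samplers build on their construction [5, 6].

Outside the Gaussian family, however, the regularizer can pull the generator away from the posterior, and the critic must then overrule it. One might hope that a better reward would remove this conflict. We therefore ask: *if the reward can be designed freely, how small can the adversarial weight be while the true posterior remains optimal?*

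We show that the answer is exactly

$$\beta_*\triangleq\frac{P-1}{P+1}\sqrt N. \tag{1}$$

The lower bound covers every functional of the generated distribution, including ones that cannot be estimated from samples. The upper bound needs only one more sample than rcGAN already draws, and we prove that this extra sample is necessary. At the usual choice $P=2$, it lowers the required weight from $\sqrt{N/3}$, for rcGAN with its Gaussian reward weight, to the optimal $\sqrt N/3$.

## 2 Problem formulation and background

Fix $y$. Let $p$ be the true posterior and $q$ the generated one, both with finite first moment. Draw $x\sim p$ and $\hat x_1,\hat x_2,\ldots\sim q$ independently, and let $\hat x_{(K)}$ be the average of the first $K$ generated samples. Throughout, $P\ge2$.

Let $\rho:\mathbb R\to\mathbb R$ be even and convex, with $\rho(z)/z\to1$ as $z\to\infty$. Examples are the $\ell_1$, Charbonnier, log-cosh, and unit-slope Huber losses. For a vector $v$, write $\rho(v)=\sum_j\rho(v_j)$. We study the objective

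$$J(p,q)\triangleq\beta\,W(p,q)+L(p,q)-R(q),\qquad L(p,q)\triangleq \mathrm E\,\rho(x-\hat x_{(P)}). \tag{2}$$

Here $W$ is the Wasserstein-1 distance for the Euclidean norm, $\beta\ge0$ is the adversarial weight, and the *reward* $R$ is any real-valued function of $q$. The population training loss averages (2) over $y$, with the same $\beta$ and $R$ for every $y$.

We call $(\beta,R)$ **faithful** if $J(p,p)\le J(p,q)$ for all $p,q$. We call $R$ a **$K$-sample reward** if $R(q)=\mathrm E\,r(\hat x_1,\dots,\hat x_K)$ for some function $r$.

The rcGAN [1] takes $\rho=|\cdot|$ and $R=\beta_{\mathsf{SD}}\mathcal L_{\mathsf{SD},P}$, where

$$\mathcal L_{\mathsf{SD},K}(q)\triangleq\sqrt{\frac{\pi}{2K(K-1)}}\sum_{i=1}^K\mathrm E\|\hat x_i-\hat x_{(K)}\|_1 .$$

Its Gaussian analysis gives the weight $\beta^{\mathcal N}_{\mathsf{SD}}=\sqrt{2/(\pi P(P+1))}$, which is then tuned to the dataset.

Coupling the samples shows that

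$$|L(p,q)-L(p',q')|\le\sqrt N\,\big(W(p,p')+W(q,q')\big), \tag{3}$$

so $\beta=\sqrt N$ is faithful with no reward at all. The closest earlier result we know is of this kind. Yan, Wen, and Liu [7, Theorem 2] found the weight at which a Wasserstein loss overrules a single-sample Euclidean distortion in perceptual compression. Their objective has neither a sample average nor a reward.

At $\beta=0$, faithfulness is the notion of a proper, or fair, scoring rule [8, 9]. With $P=1$, the $\ell_1$ loss can be made proper by the reward $\frac12\mathrm E\|\hat x_1-\hat x_2\|_1$, which gives the continuous ranked probability score. Frongillo, Kimpara, and Waggoner [10] determine how many samples a proper loss on a finite space needs. These results leave open what a reward can repair once the truth is compared only with an average.

## 3 Proposed method

### 3.1 Proposed regularization: one extra sample in the reward

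We propose to reward the generator with the supervised loss that it incurs against a further sample of its own:

$$R_*(q)\triangleq\frac1{P+1}L(q,q)=\frac1{P+1}\,\mathrm E\,\rho(\hat x_{P+1}-\hat x_{(P)}). \tag{4}$$

Since $\hat x_{P+1}-\hat x_{(P)}=\frac{P+1}P(\hat x_{P+1}-\hat x_{(P+1)})$, the $\ell_1$ case is

$$R_*=\beta^{\mathcal N}_{\mathsf{SD}}\,\mathcal L_{\mathsf{SD},P+1}.$$

This is rcGAN's reward with its weight unchanged and one sample added. For Gaussian $q$, the value of $\mathcal L_{\mathsf{SD},K}$ does not depend on $K$, so the guarantee of [1] is retained.

**Proposition 3.1.** *A faithful pair $(\beta,R)$ exists if and only if $\beta\ge\beta_*$. With $R=R_*$, all $p,q$ satisfy*

$$J(p,q)-J(p,p)\ge(\beta-\beta_*)\,W(p,q), \tag{5}$$

*and $q=p$ is the unique minimizer whenever $\beta\ge\beta_*$.*

See Appendix A for sufficiency and Appendix B for necessity. In one dimension, (5) is the sharp inequality

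$$\frac P{P+1}L(p,p)+\frac1{P+1}L(q,q)\le L(p,q)+\frac{P-1}{P+1}W(p,q). \tag{6}$$

Its analogue for $P=1$ and $\rho=|\cdot|$ is the classical nonnegativity of the energy distance [8].

**Why not a better reward?** For a right-skewed posterior, a sample average usually lies above the truth, so the supervised loss pushes the generator down. For the mirror image, it pushes the generator up. These pushes can be arranged around a closed loop of posteriors, along which the changes in any reward sum to zero. This leads to a quantitative obstruction.

**Proposition 3.2.** *Let $Z_0,Z_1,\ldots$ be i.i.d. integrable scalars with density at most $f_{\max}$, and set*

$$\gamma\triangleq\mathrm E\,\rho'\Big(\frac{Z_1+\dots+Z_P}P-Z_0\Big).$$

*Let $y=(\sigma,k)$ be uniform on $\{\pm1\}\times\{0,\dots,M\}$. Let $x=(k/\sqrt M)\mathbf 1+\sigma z$, where $z$ is independent of $y$ and has i.i.d. entries distributed as $Z_0$. Denote the posteriors by $p_y$. If $q_y$ minimizes $J(p_y,\cdot)$ for each $y$, then*

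$$\mathrm E_y\,W(p_y,q_y)\ge\frac{\gamma\sqrt N-\beta}{2f_{\max}}-O(M^{-1/2}),$$

*with an implied constant that does not depend on $R$. Moreover, $\gamma$ can be made arbitrarily close to $(P-1)/(P+1)$.*

See Appendix B for a proof. The data distribution is fixed before the reward is chosen, so tuning the reward to the data does not help. The loop argument is the cyclic-monotonicity method of mechanism design [11]. The extremal laws are smooth versions of the geometric dice of Bellec and Fritz [12].

The same appendix shows that if $W$ is replaced by the Jensen–Shannon divergence or the squared Wasserstein-2 distance, then *no finite weight* is faithful for any reward.

**Why not reuse the same $P$ samples?** Doing so always costs adversarial weight.

**Proposition 3.3.**

*(a) If $(\beta,R)$ is faithful and $R$ is a $P$-sample reward, then*

$$\frac{\beta}{\sqrt N}\ge\frac{P-1}{P+1}+\frac{2}{P\,4^P}.$$

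*Two-sample rewards need $\beta/\sqrt N\ge1-1/P$, and one-sample rewards need $\beta/\sqrt N\ge1$.*

*(b) For $\rho=|\cdot|$ and $R(q)=c\,\mathrm E\|\hat x_1-\hat x_2\|_1$, the pair $(\beta,R)$ is faithful if and only if*

$$\frac\beta{\sqrt N}\ge1-\frac1P+\Big|2c-\frac1P\Big|.$$

*(c) For $\rho=|\cdot|$ and $R=\beta^{\mathcal N}_{\mathsf{SD}}\mathcal L_{\mathsf{SD},P}$, the posterior $p=\mathcal N(0,I)$ minimizes $J(p,\cdot)$ only if*

$$\frac\beta{\sqrt N}\ge1-\frac2P\sqrt{\frac{P-1}{P+1}}>\frac{P-1}{P+1}.$$

See Appendix C for a proof. By (c), the original reward needs more weight on one Gaussian posterior than $R_*$ needs on all posteriors. This is consistent with [1], whose analysis also restricts $q$ to be Gaussian.

### 3.2 Supervised losses that need no critic

We now allow an arbitrary loss on the sample average and set $\beta=0$.

**Proposition 3.4.** *Let $\ell:\mathbb R^N\times\mathbb R^N\to\mathbb R$ be continuous, and let $p,q$ range over compactly supported laws. There is a reward $R$ such that $q=p$ always minimizes $\mathrm E\,\ell(x,\hat x_{(P)})-R(q)$ if and only if*

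$$\ell(x,m)=f_1(x)+f_2(m)-\Phi(x+Pm),\qquad \Phi(t)=t^\top Qt+\int(e^{\xi^\top t}-1-\xi^\top t)\,\nu(d\xi). \tag{7}$$

*Here $f_1,f_2$ are continuous, $Q\succeq0$, and $\nu$ is a positive measure for which $\Phi$ is finite everywhere. The reward is unique up to a constant and can be computed from $P+1$ samples.*

*For $\Phi(t)=e^{\|t\|_2^2/2}-1$, the minimizer is unique. If instead a loss of the form (7) depends only on $x-m$, then it is a polynomial of degree at most two, and every $q$ with the mean of $p$ is a minimizer.*

See Appendix D for a proof. The same functions $\Phi$ arise in a different problem, the construction of metrics from Jensen divergences [13].

Thus the $\ell_2$-plus-variance regularizer discussed in [1] is, up to the choice of quadratic, the only error-based one that never conflicts with the critic, and it identifies only the mean. A loss on the sample average can identify the whole posterior, but only through an exponential term in (7).

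## 4 Worked examples

We take $\rho=|\cdot|$ and $P=2$, the default in [1].

**Thresholds.** The rcGAN reward is now the one in Proposition 3.3(b), with $2c=\sqrt\pi\,\beta_{\mathsf{SD}}$. We obtain the following exact values.

| Reward | Least faithful $\beta/\sqrt N$ |
|---|---|
| None | $1$ |
| rcGAN with $\beta_{\mathsf{SD}}=\beta_{\mathsf{SD}}^{\mathcal N}$ | $1/\sqrt3$ |
| Best two-sample reward | $1/2$ |
| $R_*$, which is best among all rewards | $1/3$ |

**Exponential pixels.** For unit exponential $Z_i$, we have $f_{\max}=1$ and $\gamma=1-2(2/3)^2=1/9$. So, for $\beta<\sqrt N/9$, every reward fails on posteriors with independent log-concave pixels. At $\beta=0$ and large $M$, the average Wasserstein error is at least $1/18-o(1)$ times the root minimum mean-squared error $\sqrt N$.

**Parallel MRI.** Eight complex $384\times384$ coil images give $\sqrt N=1536$ and $\beta_*=512$. If the regularizer is averaged over pixels rather than summed, this becomes about $2.2\times10^{-4}$. The weight reported in [1] is $10^{-5}$. This comparison is only indicative, because a trained critic is neither optimal nor exactly 1-Lipschitz, and (1) is a worst-case threshold.

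## 5 Conclusion

We determined the least adversarial weight at which a cGAN supervised through a $P$-sample average can have every true posterior as its optimum. The value $\sqrt N(P-1)/(P+1)$ is common to all even convex pixel losses of asymptotic slope one. Attaining it requires $P+1$ samples in the reward, and more samples do not help.

**Limitations.** Our results concern the population objective with an ideal critic and an unrestricted generator. We report no training experiments, and we do not cover stop-gradient updates such as those in [5]. The extremal posteriors are strongly skewed, so a given application may need less weight. For $3\le K\le P$, we have not determined the exact optimum among $K$-sample rewards.

# Supplementary Materials

Throughout, $n\triangleq P+1$ and $\kappa\triangleq(P-1)/n$.

## A Proof of sufficiency in Proposition 3.1

We begin with a deterministic inequality.

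**Lemma A.1.** *Let $x_0\le\dots\le x_P$ and $v_0\le\dots\le v_P$ be real. Let $x_{-j}$ and $v_{-j}$ be their averages with index $j$ omitted. Then*

$$\sum_j\Big[\frac Pn\rho(x_j-x_{-j})+\frac1n\rho(v_j-v_{-j})\Big]\le\sum_j\Big[\rho(x_j-v_{-j})+\kappa|x_j-v_j|\Big]. \tag{A.1}$$

*Proof.* We can write $\rho(z)=\rho(0)+\int_{[0,\infty)}(|z|-\tau)_+\,\mu(d\tau)$, where $\mu$ is the probability measure whose distribution function on $[0,\infty)$ is the right derivative of $\rho$. The constant cancels in (A.1), so it suffices to treat

$$\rho(z)=(|z|-\tau)_+=\max_{|u|\le1}\,(uz-\tau|u|). \tag{A.2}$$

Set $a_j=x_j-x_{-j}$, $b_j=v_j-v_{-j}$, and $d=\frac1n\sum_j(x_j-v_j)$. The sequences $a$ and $b$ are nondecreasing and sum to zero, and

$$x_j-v_{-j}=\frac{Pa_j+b_j}n+d,\qquad x_j-v_j=\frac{P(a_j-b_j)}n+d.$$

Let $s_j=\operatorname{sign}(a_j)\,1\{|a_j|>\tau\}$ and $t_j=\operatorname{sign}(b_j)\,1\{|b_j|>\tau\}$. These attain the maximum in (A.2) at $a_j$ and $b_j$. Both sequences are nondecreasing, and $s_0,t_0\le0\le s_P,t_P$. For a number $\epsilon$ to be chosen, define

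$$m_j=t_j+\sum_{i\ne j}s_i,\qquad u_j=\frac{Ps_j+t_j-\epsilon}n,\qquad w_j=\frac{\epsilon-m_j}n.$$

With $S=\sum_js_j$, we have $u_j+w_j=s_j-S/n$ and $u_j-Pw_j=t_j-\epsilon+PS/n$. Since $a$, $b$, and $u+w$ each sum to zero,

$$\sum_j\big[u_j(x_j-v_{-j})+w_j(x_j-v_j)\big]=\frac Pn\sum_js_ja_j+\frac1n\sum_jt_jb_j. \tag{A.3}$$

By (A.2) and (A.3), the lemma follows once $\epsilon$ satisfies

$$|u_j|\le1,\qquad |m_j-\epsilon|\le P-1,\qquad \sum_j|nu_j|\le\sum_j\big(P|s_j|+|t_j|\big). \tag{A.4}$$

Each $m_j$ is a sum of $n$ terms in $\{-1,0,1\}$. The term with index $0$ is nonpositive and the term with index $P$ is nonnegative, so $|m_j|\le P$. If every $|m_j|\le P-1$, then $\epsilon=0$ works.

Otherwise, after negating and reversing both sequences if necessary, some $m_k$ equals $P$. Its term with index $0$ is then zero, and its other terms are one. We claim that

$$Ps_0+t_0\ge-P,\qquad Ps_j+t_j\ge1\ \ (j\ge1),\qquad m_j\ge0\ \ (j\ge0). \tag{A.5}$$

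- If $k=0$, then $t_0=0$, so all $t_j\ge0$, and $s_1=\dots=s_P=1$. The first two claims follow, and $m_j\ge P-2\ge0$.
- If $k\ge1$, then $s_0=0$, so all $s_j\ge0$. Also $t_k=1$, and $s_j=1$ for $j\notin\{0,k\}$. The first two claims follow from $P\ge2$. At least one such $j$ exists, so $s_P=1$. Hence $m_j\ge t_j+s_P\ge0$ for $j<P$, and $m_P\ge t_P\ge0$.

Now take $\epsilon=1$. The first two conditions in (A.4) follow from (A.5), $m_j\le P$, and $P\ge2$. For the third, subtracting one lowers $|Ps_j+t_j|$ by one for every $j\ge1$ and raises it by at most one for $j=0$. ∎

**Proof of (5).** Fix a pixel, and let $F$ and $G$ be its distribution functions under $p$ and $q$. Set $(x_j,v_j)=(F^{-1}(U_j),G^{-1}(U_j))$ for i.i.d. uniform $U_0,\dots,U_P$. One relabeling sorts both sequences, and (A.1) is invariant under relabeling. This coupling is also optimal for the one-dimensional Wasserstein distance. Taking expectations and dividing by $n$ therefore gives (6) for the pixel marginals.

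Since $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$, the marginal Wasserstein distances sum to at most $\sqrt N\,W(p,q)$. Summing (6) over pixels yields

$$L(p,q)-\tfrac1nL(q,q)-\tfrac PnL(p,p)\ge-\beta_*W(p,q),$$

which is (5).

**Uniqueness.** Suppose $\beta\ge\beta_*$ and $J(p,q)=J(p,p)$. For each pixel, equality must then hold almost surely in (A.1). By continuity, it holds whenever all $n$ pairs lie in the support of the coupling. Taking every pair equal to one support point $(x,v)$ gives

$$\rho(0)=\rho(x-v)+\kappa|x-v|,$$

so $x=v$. Thus $p$ and $q$ have the same pixel marginals, and $L(p,q)=L(q,q)=L(p,p)$. It follows that $0=J(p,q)-J(p,p)=\beta W(p,q)$, so $q=p$. ∎

## B Proof of Proposition 3.2 and necessity in Proposition 3.1

Write $h=M^{-1/2}$ and $e_y=W(p_y,q_y)$. Let $y\mapsto y'$ be the cyclic permutation

$$(+,0)\to\dots\to(+,M)\to(-,M)\to\dots\to(-,0)\to(+,0).$$

Optimality gives $J(p_{y'},q_{y'})\le J(p_{y'},q_y)$. When we sum over $y$, the rewards cancel. The triangle inequality then gives

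$$\sum_y\Delta_y\le\beta\sum_yW(p_{y'},p_y),\qquad\Delta_y\triangleq L(p_y,q_y)-L(p_{y'},q_y). \tag{B.1}$$

Let $\phi(m)=\mathrm E\,\rho(m-Z_0)$. The measure $\rho''$ has total mass two, so $\phi'$ is $2f_{\max}$-Lipschitz. Hence

$$\phi(m)-\phi(m-h)\ge h\phi'(m)-f_{\max}h^2.$$

Consider $y=(+,k)$ with $k<M$. Let $m_j$ be pixel $j$ of $\hat x_{(P)}-kh\mathbf 1$ under $q_y$, so that $\Delta_y=\sum_j\mathrm E[\phi(m_j)-\phi(m_j-h)]$. If $q_y$ were $p_y$, we would have $\mathrm E\,\phi'(m_j)=\gamma$. Coupling each generated sample optimally to a sample of $p_y$ therefore gives

$$\Delta_y\ge hN(\gamma-f_{\max}h)-2f_{\max}h\sqrt N\,e_y. \tag{B.2}$$

By reflection, (B.2) also holds for $y=(-,k)$ with $k>0$. Each of these $2M$ steps has $W(p_{y'},p_y)=h\sqrt N$.

The other two steps have $W(p_{y'},p_y)\le C\triangleq2\,\mathrm E\|z\|_2$, and so $\Delta_y\ge-C\sqrt N$ by (3). Substituting into (B.1) and dividing by $2Mh\sqrt N$, we get

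$$2f_{\max}\frac{M+1}M\,\mathrm E_y\,e_y\ \ge\ \gamma\sqrt N-\beta-\frac{f_{\max}\sqrt N+C(1+\beta/\sqrt N)}{\sqrt M}.$$

This proves the error bound.

Next take $Z_i=e^{\lambda U_i}$, where the $U_i$ are i.i.d. with a density whose square root is smooth and supported in $[1,2]$. As $\lambda\to\infty$, the argument of $\rho'$ in the definition of $\gamma$ tends almost surely to $-\infty$ if $U_0$ is the largest of $U_0,\dots,U_P$, and to $+\infty$ otherwise. Bounded convergence gives $\gamma\to1-2/n=\kappa$. ∎

**Necessity.** If $\beta<\beta_*$, choose $\lambda$ with $\gamma\sqrt N>\beta$, and then $M$ so large that the error bound is positive. Faithfulness would allow $q_y=p_y$, which has zero error. So no faithful reward exists. ∎

**Other adversarial losses.** Replace $W$ in (2) by a divergence $D$, and suppose that the objective is faithful. With $q_y=p_y$, inequality (B.1) holds for $D$ without any triangle inequality. For the law above with $\gamma>0$, its left side is at least $2N\gamma\sqrt M-O(1)$.

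Its right side is $O(1)$ if $D$ is $O(h^2)$ on the translation steps and bounded on the other two. This holds for the squared Wasserstein-2 distance. It also holds for the Jensen–Shannon divergence, which is at most a constant times the squared Hellinger distance, because the root densities are smooth and compactly supported. Letting $M\to\infty$ gives a contradiction.

## C Proof of Proposition 3.3

**Lemma C.1.** *Suppose $(\beta,R)$ is faithful and $R$ is a $K$-sample reward. Then there is a polynomial $B$ of degree at most $K-1$, with $\int_0^1B=0$, such that*

$$\frac\beta{\sqrt N}\ge1-\frac2P(1-u^P)-B(u),\qquad0\le u\le1. \tag{C.1}$$

*For $R(q)=c\,\mathrm E\|\hat x_1-\hat x_2\|_1$, one can take $B(u)=2c(2u-1)$.*

*Proof.* Restrict to laws on the line $\mathbb R\mathbf 1$ and divide $J$ by $N$. This gives a faithful one-dimensional problem with weight $b=\beta/\sqrt N$. We may assume that its kernel $r$ is permutation-invariant. We may also assume $r(z)=r(-z)$, since reflecting a reward and averaging two rewards both preserve faithfulness.

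Faithfulness and (3) give $|R(p)-R(q)|\le(1+b)W(p,q)$. The polarization identity

$$r(z)=\frac1{K!}\sum_{\emptyset\ne I\subseteq\{1,\dots,K\}}(-1)^{K-|I|}\,|I|^K\,R\Big(\frac1{|I|}\sum_{i\in I}\delta_{z_i}\Big)$$

then shows that $r$ is Lipschitz.

*Step 1: a first-order condition.* Let $\eta_0,\eta_1,\ldots$ be i.i.d. with a smooth even density supported in $[-1,1]$. Define the smooth functions

$$\tilde r(z)=\mathrm E\,r(z_1+\eta_1,\dots,z_K+\eta_K),\qquad \tilde\rho(z)=\mathrm E\,\rho\Big(z+\frac{\eta_1+\dots+\eta_P}P-\eta_0\Big).$$

Let $X_0,X_1,\ldots$ be i.i.d. uniform on a finite set $\mathcal A$, and fix $t\in\mathcal A$. Let $p$ be the law of $X_0+\eta_0$, and let $q_h$ be the law of $X_0-h\,1\{X_0=t\}+\eta_0$. Then $W(p,q_h)\le h/|\mathcal A|$. Dividing $J(p,q_h)-J(p,p)\ge0$ by $h/|\mathcal A|$ and letting $h\downarrow0$ gives

$$b\ge\mathrm E\,\tilde\rho'\Big(\frac{t+X_2+\dots+X_P}P-X_0\Big)-K\,\mathrm E\,\partial_1\tilde r(t,X_2,\dots,X_K). \tag{C.2}$$

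*Step 2: averaging over translations.* Define

$$g_i^T(z)=\frac K{2T}\int_{-T}^T\partial_i\tilde r(z+\theta\mathbf 1)\,d\theta.$$

These functions are uniformly bounded. Since $\tilde r$ is even and Lipschitz,

$$\sum_ig_i^T(z)=\frac K{2T}\big[\tilde r(T\mathbf 1+z)-\tilde r(T\mathbf 1-z)\big]\to0\quad\text{as }T\to\infty.$$

Let $\mathcal T=\{(2P)^k:k\ge1\}$. Along a subsequence, $g^T$ converges pointwise on the countable set $\mathcal T^K$ to a bounded $g$ with $\sum_ig_i=0$. Permuting the arguments of $g$ permutes its components.

Translating $\mathcal A$ and $t$ does not change the first expectation in (C.2). Averaging over translations therefore shows that (C.2) holds for every finite $\mathcal A\subset\mathcal T$, with $g_1$ in place of $K\partial_1\tilde r$.

*Step 3: reduction to ranks.* Color the increasing $K$-tuples of $\mathcal T$ by the cube of side $1/M$ that contains their value of $g$. There are finitely many colors, so Ramsey's theorem gives an infinite subset whose increasing $K$-tuples all have one color. Let $\mathcal A_M$ consist of $M$ of its elements, each at least $M$. Along a subsequence of $M$, the values of $g$ on increasing tuples from $\mathcal A_M$ converge uniformly to one vector $\omega$, with $\sum_i\omega_i=0$.

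Fix $u\in(0,1)$, and let $t$ be the $\lceil uM\rceil$-th smallest element of $\mathcal A_M$. Ties have vanishing probability. Conditioning on the rank of $t$ gives

$$\mathrm E\,g_1(t,X_2,\dots,X_K)\to B(u)\triangleq\sum_{i=1}^K\omega_i\binom{K-1}{i-1}u^{i-1}(1-u)^{K-i},$$

and $\int_0^1B=\sum_i\omega_i/K=0$.

If $X_0<\max(t,X_2,\dots,X_P)$, then this maximum is at least $2PX_0$, so the argument of $\tilde\rho'$ in (C.2) is at least $X_0\ge M$. The complementary event has limiting probability $\int_u^1v^{P-1}dv=(1-u^P)/P$. Since $\tilde\rho'\ge-1$ and $\tilde\rho'(z)\to1$ as $z\to\infty$, we obtain (C.1). The endpoints follow by continuity.

Finally, $r(z)=c|z_1-z_2|$ gives $\omega=(-2c,2c)$, because distinct points of $\mathcal T$ are more than two apart. ∎

**Part (a).** For $K\le P$, the left side of (C.1) minus the right side is a nonnegative polynomial on $[0,1]$ of degree $P$. Its leading coefficient is $-2/P$, and its integral is $\beta/\sqrt N-\kappa$. Every monic polynomial of degree $P$ has $L^1[0,1]$ norm at least $4^{-P}$ [14], which proves the first claim.

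For $K=2$, we have $B(0)+B(1)=0$, and we average (C.1) over $u\in\{0,1\}$. For $K=1$, we have $B=0$, and we take $u=1$.

**Part (b).** At $u=1$ and $u=0$, (C.1) gives $\beta/\sqrt N\ge\max(1-2c,\ 1-2/P+2c)$, which is the stated bound.

For the converse, first let $c=1/(2P)$. Take sorted sequences as in Lemma A.1, and put $d_i=x_i-v_i$. Choose signs $s_j\in\{\pm1\}$ of $x_j-x_{-j}$, with $s_0=-1$ and $s_P=1$. The subgradient inequality for $|\cdot|$ and the identity $\sum_{i<j}|x_i-x_j|=\sum_i(2i-P)x_i$ give

$$\sum_j\big(|x_j-v_{-j}|-|x_j-x_{-j}|\big)+\frac1{P^2}\sum_{i<j}\big(|x_i-x_j|-|v_i-v_j|\big)\ \ge\ \frac1P\sum_id_i\Big[\sum_{j\ne i}s_j+\frac{2i-P}P\Big].$$

For $i\in\{0,P\}$, the bracket equals $\sum_js_j$. For other $i$, its two terms have magnitudes at most $P-2$ and $1$. So every bracket has magnitude at most $P-1$. Taking expectations and summing over pixels as in Appendix A, we get

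$$L(p,q)-L(p,p)+R(p)-R(q)\ge-(1-1/P)\sqrt N\,W(p,q).$$

For general $c$, note that $q\mapsto\mathrm E\|\hat x_1-\hat x_2\|_1$ is $2\sqrt N$-Lipschitz in $W$. An additional weight of $|2c-1/P|\sqrt N$ therefore suffices.

**Part (c).** The reward equals $\frac\lambda P\sum_{i=1}^P\mathrm E\|\hat x_i-\hat x_{(P)}\|_1$, with $\lambda=(P^2-1)^{-1/2}$. Let $\varepsilon_T>0$ be the probability under $p$ that every pixel exceeds $T$. Form $q_h$ by shifting that part of $p$ by $-h\mathbf 1$, so that $W(p,q_h)\le\varepsilon_Th\sqrt N$.

Take i.i.d. $x_0,\dots,x_P\sim p$, and let $\bar x$ be the average of $x_1,\dots,x_P$. Let $s_{ij}$ be the sign of pixel $j$ of $x_i-\bar x$, which is almost surely nonzero. Differentiating at $h=0^+$ by dominated convergence shows that optimality of $p$ requires

$$\beta\sqrt N\ge\sum_{j=1}^N\mathrm E\Big[-s_{0j}-\lambda\Big(s_{1j}-\frac1P\sum_{i=1}^Ps_{ij}\Big)\ \Big|\ \text{every pixel of }x_1\text{ exceeds }T\Big].$$

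As $T\to\infty$, with conditional probability tending to one, $s_{1j}=1$ and $s_{ij}=-1$ for $i\ne1$. The right side thus tends to $N\big(1-2\lambda(P-1)/P\big)$, which gives the stated bound. The strict inequality in (c) is equivalent to $\sqrt{P^2-1}<P$. ∎

## D Proof of Proposition 3.4

**Necessity.** Define

$$k(x,s)=-\ell(x,s/P),\qquad k_q(x)=\mathrm E\,k(x,\hat x_1+\dots+\hat x_P),\qquad H(p)=\int k_p\,dp+R(p).$$

As usual for proper scores [8], the hypothesis applied to $(p,q)$ and $(q,p)$ reads

$$\int k_q\,d(p-q)\le H(p)-H(q)\le\int k_p\,d(p-q).$$

Along a segment of mixtures, $k_q$ is polynomial in the mixing weight. Hence $H$ is convex with derivative $k_q$. This determines $H$, and therefore $R$, up to a constant.

On the simplex of laws supported on any finite set, $H$ is a convex polynomial. Include the point $s/(P-1)$ in that set, and evaluate the Hessian at the point mass there. We find that, for every $s$ and all points $x_i$, the form

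$$(\alpha,\alpha')\mapsto\sum_{i,j}\alpha_i\alpha'_j\,k(x_i,x_j+s) \tag{D.1}$$

is symmetric and positive semidefinite on vectors that sum to zero.

Suppose first that $k$ is smooth, and let $D(x,s)$ be its matrix of mixed derivatives in $x$ and $s$. Difference quotients in (D.1) give

$$D(x,x'+s)=D(x',x+s)^\top.$$

Taking $x'=x$ shows that $D$ is symmetric, and (D.1) also gives $D\succeq0$. Taking $x'=0$ gives $D(x,s)=D(0,x+s)$. The field $s\mapsto\nabla_xk(0,s)$ has Jacobian $D(0,s)$, so it is the gradient of a convex function $\Phi$. Then $k(x,s)-\Phi(x+s)$ has zero mixed derivatives. After subtracting an affine function so that $\Phi\ge\Phi(0)=0$, we obtain

$$k(x,s)-k(x,0)-k(0,s)+k(0,0)=\Phi(x+s)-\Phi(x)-\Phi(s). \tag{D.2}$$

Now let $k$ be merely continuous. The properties of (D.1) are preserved by translating either argument of $k$, and hence by mollification. Setting $s=-x$ in (D.2) bounds the resulting nonnegative convex functions $\Phi$ locally uniformly. A subsequence converges locally uniformly, so (D.2) holds for $k$ with a continuous $\Phi\ge\Phi(0)=0$. This gives the form of $\ell$ in (7).

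To identify $\Phi$, note that (D.1) gives $\sum_{i,j}\alpha_i\alpha_j\Phi(x_i+x_j)\ge0$ whenever $\sum_i\alpha_i=0$. We use three classical facts.

1. By Schoenberg's theorem, this inequality implies that all matrices $[e^{\lambda\Phi(x_i+x_j)}]$ with $\lambda>0$ are positive semidefinite [15, Ch. 3].
2. A continuous $F$ on $\mathbb R^N$ for which all matrices $[F(x_i+x_j)]$ are positive semidefinite is the two-sided Laplace transform of a positive measure [15, Ch. 6].
3. A centered infinitely divisible law with all exponential moments has a cumulant generating function of the form in (7) [16, Theorem 25.17].

By the first two facts, every $e^{\lambda\Phi}$ is a moment generating function. So $e^\Phi$ belongs to an infinitely divisible law, which is centered because $\Phi$ is minimal at zero. The third fact completes the argument.

**Sufficiency.** Take

$$R(q)=\mathrm E f_2(\hat x_{(P)})-\frac Pn\,\mathrm E\,\Phi(\hat x_1+\dots+\hat x_n).$$

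Let $\mu_p,\mu_q$ be the means and $M_p,M_q$ the moment generating functions of $p$ and $q$. By independence and Tonelli's theorem, the objective at $q$ exceeds its value at $p$ by

$$P(\mu_p-\mu_q)^\top Q(\mu_p-\mu_q)+\int\Big[\frac{M_p^n+PM_q^n}n-M_pM_q^P\Big]\,d\nu. \tag{D.3}$$

The integrand is nonnegative by the arithmetic–geometric mean inequality, and it vanishes only where $M_p=M_q$. The choice $\Phi(t)=e^{\|t\|_2^2/2}-1$ has $Q=0$ and standard Gaussian $\nu$. In that case (D.3) vanishes only if $M_p=M_q$ everywhere, that is, only if $q=p$.

**Error-based losses.** If $\ell$ depends only on $x-m$, then $k(x+t,s+Pt)=k(x,s)$ for all $t$. Taking mixed differences shows that

$$\Phi(z+v+v')-\Phi(z+v)-\Phi(z+v')+\Phi(z)$$

does not depend on $z$. The same then holds for the second differences of $\ell$ as a function of $x-m$. Both functions are continuous, so both are polynomials of degree at most two. We may therefore take $\nu=0$, and (D.3) vanishes whenever $\mu_q=\mu_p$. ∎
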